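\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\VR}{\mathbf{R}}
\newcommand{\VC}{\mathbf{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\tom}{\tilde\omega}
\newcommand{\ee}{\mathbf{e}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Inclusion shapes from topological derivatives]{Recovery of inclusion shapes from first order topological derivatives in a class of nonlinear diffusion and elasticity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$\phantom{a}$\\
\textbf{Purpose}
In linear problems, the leading effect of a small inclusion on the distant state depends on its shape only through a polarisation tensor. We ask whether, in a nonlinear problem, the first topological derivative can determine the shape.\\
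\textbf{Design/methodology/approach}
We fix two strongly monotone Lipschitz laws with the same linear part at large or at small fields. The first correction of the background law is a non-polynomial power, as in magnetic saturation or linear hardening. We regard the topological derivative as a function of the applied field and of a source in the inclusion (a magnetisation or an eigenstress). From it we recover the distribution of the values of a field, and we prove that this distribution is rigid.\\
\textbf{Findings}
For diffusion in 3D and small-strain elasticity in 2D, the shape is determined up to translation, dilation and point reflection, both among convex domains and among domains with connected real analytic boundary. If the linear part is anisotropic and all orientations of the inclusion are used, every bounded measurable shape is determined in this sense. For diffusion in 2D we prove uniqueness among convex domains, under either central symmetry or the same anisotropy condition.\\
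\textbf{Originality/value}
Known results recover the shape from the higher order terms of the expansion or from a Dirichlet-to-Neumann map. Here only the leading term is used, for one fixed pair of materials.
\end{abstract}

\maketitle

\section{Introduction}

Topological derivatives were given their mathematical form in \cite{SZ} and are now a standard tool in topology optimisation and in the detection of defects. One inserts an inclusion $\omega_\eps=z+\eps\omega$ of a second material near a point $z$ and expands a cost function as
\begin{equation}\label{eq:intro}
 \mathcal J(\omega_\eps)=\mathcal J(\emptyset)+|\omega_\eps|\,d\mathcal J(\omega)(z)+o(\eps^d)\qquad\text{as }\eps\searrow0 .
\end{equation}
If only the principal part of the equation and a source in divergence form are perturbed, and the cost does not involve the gradient of the state, then
\begin{equation}\label{eq:intro2}
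 d\mathcal J(\omega)(z)=P_\omega(U,M)\cdot\DD p(z).
\end{equation}
Here $U$ is the unperturbed field at $z$, $M$ is the jump of the source and $p$ is the adjoint state. The polarisation $P_\omega$ is the dipole moment of the inclusion per unit volume.

For linear materials $P_\omega$ is a linear map, so it carries finitely many numbers \cite{AKbook}. In planar isotropic conductivity it is, up to a factor, that of an ellipse \cite{BHV}. The shape is instead recovered from higher order terms: it is determined by the full sequence of generalised polarisation tensors \cite{AK}, and reconstruction formulas for elasticity are given in \cite{CL}. For nonlinear materials, inclusions of finite size have been identified from Dirichlet-to-Neumann data by monotonicity methods \cite{Mottola,PMT}.

Topological derivatives for quasilinear equations were derived in \cite{AB,AG} for balls and in \cite{GS20} for general shapes. In \cite{GS21}, Gangl and Sturm gave a formal procedure for a large class of scalar and vector-valued problems, including a jump of the source, and tested it on discs, ellipses, their translates and an L-shape. In their formula $P_\omega$ is a nonlinear function of the load, and so may contain infinitely many independent numbers. It is unchanged by the \emph{homotheties} $x\mapsto\lambda x+x_0$, $\lambda\in\VR\setminus\{0\}$. This raises a question which we have not found in the literature: \emph{does the first topological derivative determine the inclusion shape up to homothety?}

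In this paper we show that it does for a class of laws which includes magnetic saturation, the Rayleigh law and Hencky's law with linear hardening. For diffusion in 3D and elasticity in 2D, the function $P_\omega$ determines all multipole moments of $\omega$ up to homothety. It determines the shape itself among convex domains, and among domains with connected analytic boundary of any topology. If the common linear part of the laws is anisotropic and the inclusion may be rotated, no regularity of the shape is needed at all (Theorem~\ref{thm:main}). Diffusion in 2D is less rigid. There we treat convex shapes, under central symmetry or anisotropy (Theorem~\ref{thm:2d}).

The proof has three steps. First, the leading nonlinear part of $P_\omega$ is a convolution of the distribution of values of the linear corrector field, and this convolution can be inverted. That a weak nonlinearity measures moments of the linear field is known in the theory of composites \cite{SH}, and the inversion is a variant of the equimeasurability theorem of Plotkin and Rudin \cite{Plotkin,Rudin}. Second, by varying $M$ we obtain the joint distribution of all top order derivatives of a volume potential of $\omega$. This combines the Cram\'er--Wold device with a factorisation of polynomials, which in 3D is Maxwell's representation of a quadrupole by two axes. Third, this distribution lives on a $d$-dimensional manifold which, away from a small set, can be parametrised by derivatives of a potential in only one way, up to homothety.

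We stress the limits of the results. Both $U$ and $M$ have to vary, and the two laws must share their asymptotic linear part. The elasticity model is geometrically linear, so the St.~Venant--Kirchhoff example of \cite{GS21} is not covered. We prove uniqueness, but not stability.

\section{From the topological derivative to the field distribution}\label{sec:dist}

In this section we introduce the problems and show that the topological derivative determines the distribution of values of a tensor field attached to $\omega$.

\subsection{Class of considered problems}
We consider three cases:
\begin{itemize}
\item (D2), (D3): diffusion in dimension $d=2$ or $d=3$. The state $u$ is scalar, $\DD u=\nabla u$ and $\FF=\VR^d$.
\item (E2): elasticity in dimension $d=2$. The state is $\VR^2$-valued, $\DD u=\frac12(\nabla u+\nabla u^\top)$ and $\FF$ is the space of symmetric $2\times2$ matrices.
\end{itemize}
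The dot denotes the Euclidean or Frobenius product on $\FF$, extended bilinearly to complex arguments. We fix a symmetric positive definite linear map $A:\FF\to\FF$ and two laws
\[
 a^i(y)=Ay+b^i(y),\qquad i\in\{\inn,\out\}.
\]

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The maps $a^\inn,a^\out:\FF\to\FF$ are Lipschitz continuous and strongly monotone, and they vanish at $0$.
\item[(ii)] There are $r\in[1,2)\cup(2,3]$, a norm $|\cdot|_*$ on $\FF$ induced by an inner product, and real constants $c^\inn$ and $c^\out\ne0$ such that
\[
 b^i(y)=c^i\,n(y)+o(|y|^{r-1}),\qquad n(y):=\tfrac1r\nabla|y|_*^r ,
\]
as $|y|\to\infty$ if $r<2$, and as $y\to0$ if $r>2$.
\item[(iii)] There is $\rho_0>0$ such that $b^\out$ is $C^2$ on $\mathcal U$ and $|\partial^2b^\out(y)|\le C|y|^{r-3}$ there. Here $\mathcal U:=\{|y|>\rho_0\}$ if $r<2$, and $\mathcal U:=\{0<|y|<\rho_0\}$ if $r>2$.
\end{itemize}
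\end{assumption}

\begin{remark}
The following laws satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item Magnetic saturation, $a^i(y)=y+c^iy/\sqrt{1+|y|^2}$ with $c^\out>0$, $c^\inn\ge0$ and $r=1$. The common linear part is the permeability of vacuum. For $c^\inn=0$ the inclusion is a permanent magnet.
\item The Rayleigh law with a cut-off, $a^\inn(y)=a^\out(y)=(1+\min\{|y|,1\})y$, with $r=3$.
\item Hencky's law with linear hardening in plane strain, taken in both phases. Here $r=1$, and $|y|_*^2=|y|^2-\frac13(\operatorname{tr}y)^2$ is the squared norm of the three-dimensional deviator. The inclusion carries an eigenstress.
\end{enumerate}
\end{remark}

\subsection{Domain perturbation}
A \emph{shape} is a bounded measurable set $\omega\subset\VR^d$ of positive measure, taken modulo null sets. We write $a^\omega=\chi_\omega a^\inn+(1-\chi_\omega)a^\out$, and likewise $b^\omega$ and $c^\omega$. Let $\mathcal H$ be the closure of $\{\DD\psi:\psi\in C_c^\infty\}$ in $L^2(\VR^d;\FF)$. For $U,M\in\FF$ the corrector field $E\in\mathcal H$ is defined by
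\begin{equation}\label{eq:K}
 \int_{\VR^d}\big[a^\omega(U+E)-a^\out(U)\big]\cdot\varphi\,dx=\int_\omega M\cdot\varphi\,dx\qquad\text{for all }\varphi\in\mathcal H .
\end{equation}
It exists and is unique by Zarantonello's theorem on strongly monotone Lipschitz operators. For $U\in\mathcal U$ we set
\begin{equation}\label{eq:P}
 P_\omega(U,M):=-M+\frac1{|\omega|}\int_{\VR^d}\big[b^\omega(U+E)-b^\out(U)-\partial b^\out(U)E\big]\,dx .
\end{equation}
The integrand is bounded by $C(\chi_\omega+|E|^2)$ and does not change if $b$ is replaced by $a$. With $E=\DD K$ and $M=F_2^\inn-F_2^\out$, equation \eqref{eq:K} is the corrector equation of \cite[Theorem~1]{GS21}, and $P_\omega\cdot\DD p(z)$ is the sum of the terms there which come from $A_2$ and $F_2$.

For completeness we check that \eqref{eq:P} is a true topological derivative under our assumptions. This is a simple case of the argument of \cite{GS20}. Let $\Dsf\ni z$ be a smooth bounded domain and let $u_0$ be affine with $\DD u_0=U\in\mathcal U$. Let $u_\eps\in u_0+H_0^1(\Dsf)$ solve
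\[
 \int_\Dsf a^{\omega_\eps}(\DD u_\eps)\cdot\DD\psi\,dx=\int_{\omega_\eps}M\cdot\DD\psi\,dx\qquad\text{for all }\psi\in H_0^1(\Dsf),
\]
and let $\mathcal J(\omega_\eps)=\int_\Dsf f\cdot u_\eps\,dx$ with $f\in C^\infty(\overline\Dsf)$. The adjoint state $p\in H^1_0(\Dsf)\cap C^\infty(\overline\Dsf)$ solves $\int_\Dsf\partial a^\out(U)\DD\psi\cdot\DD p\,dx=-\int_\Dsf f\cdot\psi\,dx$ for all $\psi\in H_0^1(\Dsf)$.

\begin{lemma}
In this setting \eqref{eq:intro} and \eqref{eq:intro2} hold.
\end{lemma}

\begin{proof}
The field $E_\eps(x)=\DD(u_\eps-u_0)(z+\eps x)$, extended by zero, is the Galerkin approximation of \eqref{eq:K} in $\DD H_0^1(\eps^{-1}(\Dsf-z))$. By C\'ea's lemma, $E_\eps\to E$ in $L^2$. We test the state equation with $p$ and the adjoint equation with $u_\eps-u_0$. This shows that $\mathcal J(\omega_\eps)-\mathcal J(\emptyset)$ equals
\[
 \eps^d\int\big[a^\omega(U+E_\eps)-a^\out(U)-\partial a^\out(U)E_\eps-\chi_\omega M\big]\cdot\DD p(z+\eps x)\,dx .
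\]
The bracket converges in $L^1$ by the bound after \eqref{eq:P}, and $\DD p$ is bounded and continuous.
\end{proof}

Since $\DD p(z)$ can be prescribed through $f$, knowing these topological derivatives is the same as knowing $P_\omega$ on $\mathcal U\times\FF$. The space $\mathcal H$ is invariant under composition with a homothety $g$, so $P_{g(\omega)}=P_\omega$. In all proofs we therefore \emph{normalise} shapes to have measure one and centroid $0$. Objects belonging to a second shape $\tom$ carry a tilde.

\subsection{Asymptotic behaviour with respect to the load}
Let $E_M\in\mathcal H$ be the linear corrector field,
\begin{equation}\label{eq:lin}
 \int_{\VR^d}AE_M\cdot\varphi\,dx=\int_\omega M\cdot\varphi\,dx\qquad\text{for all }\varphi\in\mathcal H .
\end{equation}
It is a Calder\'on--Zygmund transform of $\chi_\omega$, see \eqref{eq:q} below, so $E_M\in L^\tau$ for $1<\tau<\infty$. We write $t\to t_*$ for $t\to\infty$ if $r<2$, and for $t\searrow0$ if $r>2$. In both cases $t^{r-2}\to0$. Put
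\[
 \mathcal R(U,y):=n(U+y)-n(U)-\partial n(U)y .
\]

\begin{lemma}\label{lem:limit}
Let $M\in\FF$. For all but countably many $U\ne0$,
\begin{equation}\label{eq:limit}
\begin{split}
 \lim_{t\to t_*}\frac{P_\omega(tU,tM)+tM}{t^{r-1}}
 ={}&\int_{\VR^d}c^\omega\,\mathcal R(U,E_M)\,dx\\
 &+(c^\inn-c^\out)\Big(n(U)+\partial n(U)\int_\omega E_M\,dx\Big).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
We exclude the countably many $U$ for which $\{E_M=-U\}$ has positive measure. Let $b_t^i(y)=t^{1-r}b^i(ty)$. By Assumption~\ref{ass}(i),(ii), we have $|b^i_t(y)|\le C|y|^{r-1}$ for all $y$ and $t$, and $b_t^i\to c^in$ locally uniformly on $\FF\setminus\{0\}$. By (iii), $\partial^2b_t^\out$ is bounded on the ball of radius $|U|/2$ about $U$, uniformly for $t$ near $t_*$. Hence $\partial b_t^\out(U)\to c^\out\partial n(U)$. Since $r-1\le2$, we also get
\begin{equation}\label{eq:dom}
 |b_t^\omega(U+y)-b_t^\out(U)-\partial b_t^\out(U)y|\le C(\chi_\omega+|y|^2)\qquad\text{for all }y\in\FF,
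\end{equation}
with $C$ independent of $t$ near $t_*$.

Write the corrector field of the load $(tU,tM)$ as $tE^t$. Then $E^t$ solves \eqref{eq:K} for the laws $a^i(t\,\cdot)/t=A+t^{r-2}b^i_t$, whose Lipschitz and monotonicity constants do not depend on $t$. Subtracting \eqref{eq:lin} and testing with $E^t-E_M$ gives
\[
 \|E^t-E_M\|_{L^2}\le C\,\big\|t^{r-2}\big(b_t^\omega(U+E_M)-b_t^\out(U)\big)\big\|_{L^2}.
\]
The function on the right tends to zero pointwise and is bounded by $C(\chi_\omega+|E_M|)$. Thus $E^t\to E_M$ in $L^2$.

The quotient in \eqref{eq:limit} equals $\int[b_t^\omega(U+E^t)-b_t^\out(U)-\partial b_t^\out(U)E^t]\,dx$. Every sequence $t\to t_*$ has a subsequence along which $E^t$ converges almost everywhere with an $L^2$ majorant. By \eqref{eq:dom} and dominated convergence, the limit is
\[
 \int_{\VR^d}\big[c^\omega n(U+E_M)-c^\out n(U)-c^\out\partial n(U)E_M\big]\,dx ,
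\]
which is the right hand side of \eqref{eq:limit}.
\end{proof}

Let $\sigma_M$ be the image of the signed measure $c^\omega dx$ under $E_M$, restricted to $\FF\setminus\{0\}$. It may have infinite mass near $0$, but $\int|y|^\tau d|\sigma_M|<\infty$ for $1<\tau<\infty$.

\begin{lemma}\label{lem:deconv}
If $P_\omega=P_{\tom}$, then $\sigma_M=\tilde\sigma_M$ for every $M\in\FF$.
\end{lemma}

\begin{proof}
Let $\nu=\sigma_M-\tilde\sigma_M$. By Lemma~\ref{lem:limit} there is $y_0\in\FF$ such that
\begin{equation}\label{eq:conv}
 \int\mathcal R(U,y)\,d\nu(y)+\partial n(U)y_0=0\qquad\text{for almost all }U .
\end{equation}
Let $\tau=\max\{3/2,r-1\}\le2$. For $|U|=1$ we have $|\mathcal R(U,y)|\le C|y|^\tau$, and so by homogeneity
\[
 |\mathcal R(U,y)|\le C|y|^\tau|U|^{r-1-\tau},\qquad -\tfrac32\le r-1-\tau\le0 .
\]
As $\dim\FF\ge2$, this bound is locally integrable in $U$, and $n\in W^{1,1}_{\rm loc}$. By Fubini's theorem we may take the Fourier transform of \eqref{eq:conv} in $U$. Away from $V=0$ this gives $\phi(V)\hat n(V)=0$, where
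\[
 \phi(V)=\int\big(e^{iV\cdot y}-1-iV\cdot y\big)\,d\nu(y)+iV\cdot y_0 .
\]
Since $r$ is not an even integer, the Fourier transform of $|y|_*^r$ is, away from $0$, a nonzero multiple of a power of the dual norm. So $\hat n(V)\ne0$ for $V\ne0$, and $\phi=0$. Finally, $-\Delta\phi$ is the Fourier transform of the finite measure $|y|^2\nu$. Hence $\nu=0$.
\end{proof}

\subsection{Joint distribution of the derivatives of the potential}
We define an elliptic form $L$ of degree $k$ and, for $V,M\in\FF$, a form $q_{V,M}$ of the same degree. For diffusion,
\[
 k=2,\qquad L(\xi)=A\xi\cdot\xi,\qquad q_{V,M}(\xi)=(V\cdot\xi)(M\cdot\xi).
\]
For elasticity we put $\eta(\xi)=\xi^\perp\otimes\xi^\perp$, $\ell_V(\xi)=A^{-1}V\cdot\eta(\xi)$ and
\[
 k=4,\qquad L=A^{-1}\eta\cdot\eta,\qquad q_{V,M}=(A^{-1}V\cdot M)\,L-\ell_V\ell_M .
\]
In each case $L$ is a multiple of $|\xi|^k$ exactly when $A$ is isotropic. For elasticity this holds because the only quadratic forms on $\FF$ which vanish at every $\eta(\xi)$ are the multiples of the determinant.

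Let $\Gamma$ be the standard fundamental solution of $L(\partial)$. It is real analytic away from $0$, and its derivatives of order $j\ge k-1$ are homogeneous of degree $k-d-j$ \cite[Theorem~7.1.20]{Hor}. We set
\[
 \Psi=\Gamma*\chi_\omega,\qquad G=G_\omega=\nabla^k\Psi .
\]
A form $q$ of degree $k$ acts as a linear functional on symmetric $k$-tensors, with $q[G]=q(\partial)\Psi$, and all linear functionals arise in this way. The Fourier transform of $q[G]$ is $(q/L)\hat\chi_\omega$. Consequently, for every homothety $g$,
\begin{equation}\label{eq:Gfacts}
 L[G]=\chi_\omega,\qquad G_{g(\omega)}\circ g=G_\omega .
\end{equation}
By the Calder\'on--Zygmund inequality \cite[Chapter~II]{Stein}, $G\in L^\tau$ for $1<\tau<\infty$, and $\|G\|_{L^\tau}\le C\tau$ for $\tau\ge2$. Moreover,
\begin{equation}\label{eq:q}
 V\cdot E_M=q_{V,M}[G].
\end{equation}
For diffusion this says $E_M=\nabla^2\Psi\,M$. For elasticity, the condition $E_M\in\mathcal H$ gives $\hat E_M\cdot\eta=0$, and \eqref{eq:lin} says that $A\hat E_M-M\hat\chi_\omega$ is parallel to $\eta$. Hence $\hat E_M=(A^{-1}M-L^{-1}\ell_MA^{-1}\eta)\hat\chi_\omega$, which is \eqref{eq:q}.

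Now let $P_\omega=P_{\tom}$. By Lemma~\ref{lem:deconv} and \eqref{eq:q}, the identity
\begin{equation}\label{eq:mom}
 \int_{\VR^d}c^\omega\,q[G]^j\,dx=\int_{\VR^d}c^{\tom}\,q[\tilde G]^j\,dx,\qquad j=2,3,\dots,
\end{equation}
holds for $q=q_{V,M}$. Both sides are polynomials in $(V,M)$, so it holds for complex $V$ and $M$ as well. We extend it to all forms $q$ of degree $k$.

\subsubsection{Diffusion}
For $d=2$ every quadratic form is a product of two complex linear forms, and there is nothing to prove. For $d=3$, let $q$ be a real form which is not a multiple of $L$, and let $\lambda_1\ne\lambda_2$ be two of its eigenvalues relative to $L$. Then $q-\lambda_iL$ has rank at most two. It is therefore a product of complex linear forms, and \eqref{eq:mom} holds for it. Put
\begin{align*}
 \alpha_j&=c^\out\Big(\int_{\VR^3\setminus\omega}q[G]^j\,dx-\int_{\VR^3\setminus\tom}q[\tilde G]^j\,dx\Big), && j\ge2,\\
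 \beta_j&=c^\inn\Big(\int_{\omega}q[G]^j\,dx-\int_{\tom}q[\tilde G]^j\,dx\Big), && j\ge0 .
\end{align*}
Since $(q-\lambda_iL)[G]=q[G]-\lambda_i\chi_\omega$, we obtain
\[
 \alpha_j+\sum_{l=0}^j\binom jl(-\lambda_i)^{j-l}\beta_l=0,\qquad i=1,2,\quad j\ge2 .
\]
We have $\beta_0=0$. If $\beta_0=\dots=\beta_{j-2}=0$, the difference of the two equations is $j(\lambda_2-\lambda_1)\beta_{j-1}=0$. So all $\beta_j$ vanish, and then so do all $\alpha_j$. This proves \eqref{eq:mom} for $q$, and by continuity for every real quadratic form.

\subsubsection{Elasticity}
As $L$ has no nontrivial real zeros, $L=\ell\bar\ell$ with coprime complex quadratic forms $\ell$ and $\bar\ell$. The map $V\mapsto\ell_V$ is an isomorphism onto the quadratic forms, so $\ell=\ell_{V_0}$ for some complex $V_0$. The Cauchy--Schwarz inequality gives
\[
 L(\xi)=|\ell_{V_0}(\xi)|^2\le(A^{-1}V_0\cdot\bar V_0)\,L(\xi),\qquad\xi\in\VR^2,
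\]
and it is strict unless $\eta(\xi)$ is parallel to $V_0$. Hence $A^{-1}V_0\cdot\bar V_0>1$, and $q_{V_0,\bar V_0}$ is a nonzero multiple of $L$.

Consider the differential of $(V,M)\mapsto q_{V,M}$ at $(V_0,\bar V_0)$. Its range contains $L$, and therefore all forms $\ell_1\bar\ell+\ell\ell_2$ with quadratic $\ell_1,\ell_2$. By coprimality these form a space of dimension $6-1=5$, which is the space of all binary quartics. So the forms $q_{V,M}$ fill an open set of complex quartics, and the polynomial identity \eqref{eq:mom} holds for all $q$.

\subsubsection{Summary}
The powers $q[Y]^j$ span the homogeneous polynomials of degree $j$ in the tensor $Y$. So the images of $|G|^2c^\omega dx$ under $G$ and of $|\tilde G|^2c^{\tom}dx$ under $\tilde G$ are finite signed measures with the same moments. By the bound $\|G\|_{L^\tau}\le C\tau$ they integrate $e^{\delta|Y|}$ for some $\delta>0$. Their Fourier transforms are thus analytic, and the measures coincide. We restrict them to the hyperplane $L[Y]=0$ and use \eqref{eq:Gfacts} and $c^\out\ne0$. This proves the following result.

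\begin{proposition}\label{prop:hist}
Let Assumption~\ref{ass} hold in case {\rm(D2)}, {\rm(D3)} or {\rm(E2)}, and let $\omega,\tom$ be normalised shapes with $P_\omega=P_{\tom}$. Then, for every Borel set $S$ of symmetric $k$-tensors with $0\notin S$,
\begin{equation}\label{eq:hist}
 |\{x\notin\omega:G(x)\in S\}|=|\{x\notin\tom:\tilde G(x)\in S\}| .
\end{equation}
\end{proposition}

\section{Determination of the inclusion shape}\label{sec:shape}

In this section we consider the cases (D3) and (E2). We let $\omega,\tom$ be normalised shapes with $P_\omega=P_{\tom}$ and draw the consequences of \eqref{eq:hist}.

\subsection{Local rigidity}
We call a symmetric $(k+1)$-tensor $T$ \emph{rigid} if the only $d\times d$ matrices $H$ with
\begin{equation}\label{eq:rigid}
 T[Hv,w,\dots]=T[v,Hw,\dots]\qquad\text{for all }v,w\in\VR^d
\end{equation}
are the multiples of the identity. In the terminology of Harrison \cite{Har}, $T$ has trivial centre. Rigidity is invariant under scaling and linear changes of variables. It is a maximal rank condition on the linear system \eqref{eq:rigid}, so the non-rigid tensors form an algebraic set. If $T$ is rigid, then $v\mapsto T[v,\dots]$ is injective, because a nonzero $v_0$ in the kernel would give the solution $H=v_0\otimes v_0$.

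\begin{lemma}\label{lem:local}
Let $\Psi_1,\Psi_2,\Phi$ be smooth and let $(\nabla^k\Psi_2)\circ\Phi=\nabla^k\Psi_1$ on a ball $B$. If $\nabla^{k+1}\Psi_1$ is rigid at every point of $B$, then $\Phi$ is a homothety on $B$.
\end{lemma}

\begin{proof}
Let $T_1=\nabla^{k+1}\Psi_1(x)$ and $T_2=\nabla^{k+1}\Psi_2(\Phi(x))$. Differentiation gives $T_2[\partial\Phi\,v,\dots]=T_1[v,\dots]$, so $\partial\Phi(x)$ is invertible. Its inverse $H$ satisfies $T_1[Hv,w,\dots]=T_2[v,w,\dots]$, which is symmetric in $v$ and $w$. Hence $\partial\Phi=\lambda(x)I$. For $i\ne j$ we get $\partial_j\lambda=\partial_i\partial_j\Phi_i=0$, so $\lambda$ is constant.
\end{proof}

\begin{lemma}\label{lem:Gamma}
In the cases {\rm(D3)} and {\rm(E2)}, $\nabla^{k+1}\Gamma(x)$ is rigid for every $x\ne0$.
\end{lemma}

\begin{proof}
(D3): After a linear change of variables and a scaling, $\Gamma=1/(3|x|)$ and $x=\ee_3$. The matrices $T_j=\nabla^2\partial_j\Gamma(\ee_3)$ are
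\[
 T_i=\ee_i\otimes\ee_3+\ee_3\otimes\ee_i\quad(i=1,2),\qquad T_3=\operatorname{diag}(1,1,-2).
\]
Condition \eqref{eq:rigid} reads $H^\top T_j=T_jH$. So $H$ commutes with $N_i=T_3^{-1}T_i$. The kernel of $N_2$ is $\VR\ee_1$, whence $H\ee_1=\lambda\ee_1$. Since $N_1\ee_1=-\frac12\ee_3$ and $N_2\ee_3=\ee_2$, it follows that $H=\lambda I$.

(E2): Let $q(\xi)=(H\ee_1\cdot\xi)\xi_2-\xi_1(H\ee_2\cdot\xi)$ and $f=q(\partial)\Gamma\in L^1_{\rm loc}$. Condition \eqref{eq:rigid} says that $\nabla^3f(x)=0$. The fields $\nabla f,\nabla^2f,\nabla^3f$ are homogeneous of degrees $-1,-2,-3$. By Euler's identity all three vanish at $x$, and hence on the ray through $x$. So $f$ has the Cauchy data of a constant on this ray, which is non-characteristic for the fourth order equation $L(\partial)f=0$. By analyticity $f$ is constant on $\VR^2\setminus\{0\}$. Therefore $q(\partial)\delta_0=L(\partial)f=0$. Thus $q=0$, which means that $H$ is a multiple of the identity.
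\end{proof}

\subsection{The far field}
We have $\nabla G=\nabla^{k+1}\Gamma+O(|x|^{-d-2})$ and $G=\nabla^k\Gamma+O(|x|^{-d-1})$. By Lemma~\ref{lem:Gamma} and Euler's identity, $\nabla^k\Gamma$ has no zeros. So there is a set $F=\{|x|>R\}$, disjoint from both shapes, on which $\nabla G$ and $\nabla\tilde G$ are rigid and $G,\tilde G$ do not vanish. In particular, $G$ and $\tilde G$ are analytic immersions on $F$.

The set $\{x\in F:G(x)\in\tilde G(F)\}$ has positive measure. Otherwise, for the Borel set $S=G(F)\setminus\tilde G(F)$, the left hand side of \eqref{eq:hist} would be infinite and the right hand side would be at most $|\VR^d\setminus F|$.

Cover $F$ by countably many balls $B_j\subset F$ which $\tilde G$ maps diffeomorphically onto analytic submanifolds $\mathcal M_j$. For some $j$ the set $F\cap G^{-1}(\mathcal M_j)$ has positive measure. Let $x_0$ be a density point belonging to it. Local analytic equations of $\mathcal M_j$ near $G(x_0)$, composed with $G$, vanish on a set of positive measure near $x_0$. Hence they vanish on a ball $B$ about $x_0$. By Lemma~\ref{lem:local}, $(\tilde G|_{B_j})^{-1}\circ G$ is a homothety $g$ on $B$.

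The set $F\cap g^{-1}(F)$ is the complement of two closed balls. It is connected and contains $B$, so $\tilde G\circ g=G$ on all of it. By \eqref{eq:Gfacts}, the potentials of $\omega$ and $g^{-1}(\tom)$ differ near infinity by a polynomial of degree less than $k$. Subtracting this polynomial, we find a compactly supported $v$ with $L(\partial)v=\chi_\omega-\chi_{g^{-1}(\tom)}$. Testing with affine functions shows that $g^{-1}(\tom)$ is normalised, so $g=\pm\mathrm{id}$. Thus, for one of the two signs,
\begin{equation}\label{eq:far}
 \chi_\omega-\chi_{\pm\tom}=L(\partial)v\qquad\text{with $v$ compactly supported.}
\end{equation}

\subsection{Three classes of inclusions}

\subsubsection{Star-shaped inclusions}\label{sec:star}
We use Novikov's theorem \cite{Nov}, see also \cite[Section~3.1]{Isa}: two bounded open sets which are star-shaped with respect to a common ball, and whose Newtonian potentials agree near infinity, are equal.

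The form $L$ has a real positive definite quadratic factor. After a linear change of variables this factor is $|\xi|^2$. Then \eqref{eq:far} shows that the Newtonian potentials of $\omega$ and $\pm\tom$ agree near infinity. If each shape is open and star-shaped with respect to a ball about its centroid, we conclude that $\omega=\pm\tom$.

\subsubsection{Inclusions with analytic boundary}\label{sec:analytic}
Let $\omega_+=\omega$ and $\omega_-=\tom$ be domains bounded by connected real analytic hypersurfaces. Their exteriors $X_\pm$ are connected. Here we use more than \eqref{eq:far}: the boundary produces a jump in the distribution \eqref{eq:hist}, and this jump has to be matched by the other shape.

\emph{Step 1: continuation.} By the Cauchy--Kovalevskaya theorem, $L(\partial)h=1$ has an analytic solution near $\partial\omega$ with zero Cauchy data on $\partial\omega$. The function $\Psi-\chi_\omega h$ solves the homogeneous equation there, so it continues $\Psi|_{X_+}$ analytically across the boundary. We obtain analytic fields $G_\pm$ on connected open sets $\hat X_\pm\supset\overline{X_\pm}$ which extend the exterior fields and are $k$-th gradients. The points at which $\nabla G_+$ is rigid form the complement of a proper analytic subset, so they are open and dense in $\hat X_+$.

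The field $G_+$ does not vanish identically on $\partial\omega$. If it did, then, $\partial\omega$ being connected, $\Psi$ would have the Cauchy data of a polynomial of degree less than $k$. This would give $G=0$ on $X_+$, which is false. Fix a ball $B_0$ centred on $\partial\omega$ such that $\overline{B_0}\subset\hat X_+$ and $G_+\ne0$ on $\overline{B_0}$.

\emph{Step 2: finitely many homotheties.} We claim that there is a finite set $\mathcal G$ of pairs $(g,\iota)$, with $g$ a homothety and $\iota\in\{+,-\}$, which has the following property for almost every $x\in B_0$:
\begin{equation}\label{eq:fibre}
 y\in X_\iota,\quad G_\iota(y)=G_+(x)\qquad\Longrightarrow\qquad y=g(x)\ \text{ for some }(g,\iota)\in\mathcal G .
\end{equation}
Since $G_\iota\to0$ at infinity, the pairs $(x,y)$ in question lie in a compact subset of the analytic set $\{(x,y)\in\hat X_+\times\hat X_\iota:G_\iota(y)=G_+(x)\}$. Every real analytic set is a locally finite union of connected analytic submanifolds \cite[Section~2]{BM}. So finitely many such submanifolds $\Sigma$ cover these pairs.

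If the projection $(x,y)\mapsto x$ has rank less than $d$ everywhere on $\Sigma$, its image is a null set. Otherwise it has rank $d$ at a point of $\Sigma$ above which $\nabla G_+$ is rigid. By Lemma~\ref{lem:local}, every smooth local section near this point is a homothety. This forces $\dim\Sigma=d$, since otherwise a section could be altered on part of its domain only. So an open piece of $\Sigma$ lies in the graph of a homothety, and by analyticity all of $\Sigma$ does. This proves the claim. We may assume that $(\mathrm{id},+)\in\mathcal G$.

\emph{Step 3: counting.} We call $(g,\iota)$ \emph{matching} if $g(\partial\omega)=\partial\omega_\iota$. In that case $g(X_+)=X_\iota$. For every other pair, $\partial\omega\cap g^{-1}(\partial\omega_\iota)$ is nowhere dense in $\partial\omega$, because both hypersurfaces are compact, connected and analytic. Hence there is a ball $B\subset B_0$ centred on $\partial\omega$ such that $g(B)\subset\hat X_\iota$ for matching pairs, and $g(B)\cap\partial\omega_\iota=\emptyset$ for the others.

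We delete from $\mathcal G$ the pairs with $g(B)\subset\omega_\iota$. We then delete those for which the analytic function $G_\iota\circ g-G_+$ is not identically zero on $B$. Property \eqref{eq:fibre} still holds for all $x\in B$ outside a Borel null set $N$.

On either side of $\partial\omega$ we can choose a ball $B'\subset B\setminus\partial\omega$ on which $G_+$ is injective and whose images under the different homotheties of $\mathcal G$ are disjoint. We apply \eqref{eq:hist} to the Borel set $S=G_+(B'\setminus N)$. By \eqref{eq:fibre},
\[
 \sum_{(g,\iota)\in\mathcal G}\iota\,|\det\partial g|\,\chi_{X_\iota}(g(x))=0\qquad\text{for }x\in B',
\]
where each term is constant on $B'$. The non-matching terms are constant on all of $B$. A matching term equals $\iota|\det\partial g|$ outside $\omega$ and $0$ inside. Comparing the two sides of $\partial\omega$, we get
\[
 \sum_{(g,\iota)\text{ matching}}\iota\,|\det\partial g|=0 .
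\]
This sum contains the positive term of $(\mathrm{id},+)$. So there is a matching pair $(g,-)$, that is, $g(\omega)=\tom$.

\subsubsection{Arbitrary inclusions in an anisotropic material}\label{sec:aniso}
Let $A$ be anisotropic and assume that $P_{Q\omega}=P_{Q\tom}$ for all rotations $Q$. Then $L$ has a positive definite quadratic factor $L_1$ which is not a multiple of $|\xi|^2$. Infinitely many of the forms $L_1(Q\xi)$ are pairwise non-proportional. For infinitely many of these, \eqref{eq:far} holds for $Q\omega$ and $Q\tom$ with the same sign.

Taking Fourier transforms, we see that $\hat\chi_\omega-\hat\chi_{\pm\tom}$ is $L_1(Q\xi)$ times an entire function, for each of these $Q$. Suppose it is not zero. Its lowest nonzero homogeneous Taylor term is then a constant times a real polynomial which is divisible by infinitely many non-proportional polynomials, all irreducible over $\VR$. This is impossible, so $\omega=\pm\tom$.

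\subsection{Summary}
Identity \eqref{eq:far} and Sections~\ref{sec:star}--\ref{sec:aniso} prove our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold in case {\rm(D3)} or {\rm(E2)}. Let $\omega,\tom$ be bounded measurable sets of positive measure with $P_\omega=P_{\tom}$ on $\mathcal U\times\FF$. Then there is a homothety $g$ such that
\[
 \int_\omega h\,dx=\int_{g(\tom)}h\,dx\qquad\text{for all polynomials $h$ with }L(\partial)h=0 .
\]
Moreover, $\omega$ and $\tom$ are homothetic, up to null sets, in each of the following cases:
\begin{itemize}
\item[(a)] each of them is open and star-shaped with respect to a ball about its centroid, for instance open and convex;
\item[(b)] each of them is a domain bounded by a connected real analytic hypersurface;
\item[(c)] $A$ is anisotropic and $P_{Q\omega}=P_{Q\tom}$ on $\mathcal U\times\FF$ for all rotations $Q$.
\end{itemize}
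\end{theorem}

\begin{remark}
Homothetic shapes have the same polarisation in every orientation, so the conclusion cannot be improved. The proof uses $P_\omega$ only through the limit \eqref{eq:limit}. For $r>2$ it therefore suffices to know $P_\omega$ for arbitrarily small loads.
\end{remark}

\begin{remark}\label{rem:shell}
For isotropic diffusion, the limit \eqref{eq:limit} does not determine an arbitrary shape. For $i=1,2$, take a ball $B_i$ and a spherical shell $S_i$ of equal volume and with common centre $x_i$. Let both lie in a concentric ball $C_i$, and let $\pm C_1,\pm C_2$ be disjoint. Put
\[
 \omega=S_1\cup(-B_1)\cup S_2\cup(-B_2),\qquad\tom=S_1\cup(-B_1)\cup(-S_2)\cup B_2 .
\]
By Newton's theorem, $\tilde G(x)=G(-x)$ on $C_2\cup(-C_2)$ and $\tilde G=G$ elsewhere. So the limits \eqref{eq:limit} agree. The two shapes are not homothetic if $|x_1-x_2|\ne|x_1+x_2|$.
\end{remark}

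\section{On diffusion problems in two space dimensions}

In case (D2) the exterior field is a holomorphic function. Its values fill an open set of a plane, and Lemma~\ref{lem:Gamma} fails. For convex shapes we can use the density of the distribution \eqref{eq:hist} in place of its support. We first show that small values of the field occur only near infinity.

\begin{lemma}\label{lem:convex}
Let $\omega\subset\VC$ be nonempty, bounded, open and convex. Then $w(z)=\int_\omega(z-y)^{-2}\,dy$, where $dy$ is area measure, is bounded away from zero on bounded subsets of $\VC\setminus\overline\omega$.
\end{lemma}

\begin{proof}
Let the ray from $z$ in direction $\theta$ meet $\omega$ at the distances $\rho_1(\theta)<\rho<\rho_2(\theta)$. For $t>0$ let $I_t=\{\theta:\log(\rho_2/\rho_1)>t\}$. This is the set of directions whose rays meet the convex set $\omega\cap(z+e^{-t}(\omega-z))$. So the $I_t$ are nested intervals of length less than $\pi$. With $\theta_t$ the midpoint of $I_t$,
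\[
 w(z)=\int e^{-2i\theta}\log\frac{\rho_2}{\rho_1}\,d\theta=\int_0^\infty e^{-2i\theta_t}\sin|I_t|\,dt .
\]
There is an interval of length $\pi/2$ which, up to end points, contains or is contained in each $I_t$. Its midpoint $\theta_*$ satisfies $2|\theta_t-\theta_*|\le\big||I_t|-\pi/2\big|$. Hence $\cos2(\theta_t-\theta_*)\ge\sin|I_t|$, and
\begin{equation}\label{eq:sin}
 |w(z)|\ge\int_0^\infty\sin^2|I_t|\,dt>0 .
\end{equation}

It remains to bound this integral from below near $\partial\omega$. Let $\omega$ contain a disc of radius $2\varrho$, let $B$ be the concentric disc of radius $\varrho$, and let $R=\operatorname{diam}\omega+\varrho$. Suppose that $\delta=\operatorname{dist}(z,\omega)<\varrho/2$, and let $z_0=z+\delta e^{i\theta_0}$ be the nearest point of $\overline\omega$. Consider $t$ with $\varrho/(2\delta)\le e^t\le\varrho/\delta$.

For $y\in B$ and $\lambda=\delta/(\delta+\varrho)$, convexity gives
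\[
 z+\lambda(y-z)=(1-\lambda)z_0+\lambda\big(y+\tfrac\varrho\delta(z-z_0)\big)\in\omega .
\]
So $I_t$ contains every direction pointing to $B$, and $|I_t|\ge2\varrho/R$. On the other hand, $\rho_1\cos(\theta-\theta_0)\ge\delta$ and $\rho_2\le R$, so $\cos(\theta-\theta_0)\ge\varrho/(2R)$ on $I_t$. Thus $|I_t|$ stays away from $0$ and $\pi$, uniformly in $z$, on a $t$-interval of length $\log2$. The claim follows from \eqref{eq:sin}.
\end{proof}

\begin{theorem}\label{thm:2d}
Let Assumption~\ref{ass} hold in case {\rm(D2)}, and let $\omega,\tom$ be open convex shapes with $P_\omega=P_{\tom}$ on $\mathcal U\times\FF$. Then $\omega$ and $\tom$ are homothetic in each of the following cases:
\begin{itemize}
\item[(a)] $\omega$ is centrally symmetric;
\item[(b)] $A$ is anisotropic and $P_{Q\omega}=P_{Q\tom}$ on $\mathcal U\times\FF$ for all rotations $Q$.
\end{itemize}
\end{theorem}

\begin{proof}
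We normalise the shapes and identify $\VR^2$ with $\VC$. There is $\kappa\in\VC$ with $|\kappa|<1$ such that $L(\partial)$ is a multiple of the Laplacian in the variable $z=x+\kappa\bar x$. We have $\kappa\ne0$ if $A$ is anisotropic. Outside $\overline\omega$, the tensor $G$ is a fixed injective real linear function of
\[
 w(z)=\int_\omega\frac{dy}{(z-y-\kappa\bar y)^2}.
\]
For large $|z|$,
\[
 w(z)=\sum_{j\ge0}(j+1)\,\pi_j(\kappa)\,z^{-j-2},\qquad\pi_j(\zeta):=\int_\omega(y+\zeta\bar y)^j\,dy ,
\]
with $\pi_0=1$ and $\pi_1=0$. The branch $s=\sqrt w\sim1/z$ has an inverse $Z(s)=1/s+O(s)$ near $s=0$. We write $Z=Z_o+Z_e$ for its odd and even parts.

By Lemma~\ref{lem:convex}, applied in the $z$-plane, a small value $s^2$ is taken by $w$ exactly at the two points $Z(\pm s)$. So the distribution of $w$ has there a density proportional to $(|Z'(s)|^2+|Z'(-s)|^2)/|s|^2$. Proposition~\ref{prop:hist} gives
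\[
 |s^2Z_o'|^2+|s^2Z_e'|^2=|s^2\tilde Z_o'|^2+|s^2\tilde Z_e'|^2\qquad\text{near }s=0 .
\]
Both sides are power series in $s$ and $\bar s$. The terms without $\bar s$ give $Z_o=\tilde Z_o$. Then $|Z_e'|=|\tilde Z_e'|$, and since $Z_e(0)=\tilde Z_e(0)=0$,
\begin{equation}\label{eq:phase}
 \tilde Z_o=Z_o,\qquad\tilde Z_e=\gamma Z_e\quad\text{for some }\gamma\in\VC\text{ with }|\gamma|=1 .
\end{equation}

(a) Here $Z_e=0$. So $\tilde w=w$ near infinity, and Novikov's theorem in the $z$-plane gives $\tom=\omega$.

(b) A rotation of $\omega$ by the angle $\vartheta$ replaces $\pi_j(\kappa)$ by $m_j(\vartheta)=e^{ij\vartheta}\pi_j(\kappa e^{-2i\vartheta})$. We show that, after possibly replacing $\tom$ by $-\tom$, we have $\tilde Z=Z$ for all but finitely many $\vartheta\in[0,2\pi)$. If all $\pi_j$ and $\tilde\pi_j$ with odd $j$ vanish identically, then $Z_e=\tilde Z_e=0$ and this is clear.

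Otherwise let $j$ be the least odd index for which one of $\pi_j,\tilde\pi_j$ is not the zero polynomial. Inverting the series gives $Z_e=\frac{j+1}2m_j(\vartheta)s^{j-1}+O(s^{j+1})$, and likewise for $\tom$. By \eqref{eq:phase}, $|\pi_j|=|\tilde\pi_j|$ on the circle $|\zeta|=|\kappa|$. So the rational function $h=\tilde\pi_j/\pi_j$ satisfies
\[
 h(\zeta)\,\overline{h(|\kappa|^2/\bar\zeta)}=1 .
\]
By definition $\pi_j(\zeta)=\zeta^j\,\overline{\pi_j(1/\bar\zeta)}$, and hence $h(\zeta)=\overline{h(1/\bar\zeta)}$. Together these give $h(\zeta)h(\zeta/|\kappa|^2)=1$, so $h(\zeta/|\kappa|^4)=h(\zeta)$. A rational function with this property is constant, and thus $h=\pm1$. Replacing $\tom$ by $-\tom$ if necessary, we have $h=1$. Then $\gamma=1$ whenever $m_j(\vartheta)\ne0$, as required.

It follows that, for every $l$, the polynomials $\pi_l$ and $\tilde\pi_l$ agree at infinitely many points. So $\omega$ and $\tom$ have the same moments of all orders, and $\omega=\tom$.
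\end{proof}

\section*{Conclusion and Outlook}
For the laws of Assumption~\ref{ass}, the dependence of the first topological derivative on the load contains geometric information which, in linear problems, appears only in higher order terms. Under the hypotheses of Theorems~\ref{thm:main} and \ref{thm:2d}, two inclusion shapes give the same topological derivative only if they are homothetic. In particular, in all three cases, no convex shape other than an ellipse or ellipsoid has the polarisation of one.

Several questions remain open. For isotropic $A$ we do not know whether the full function $P_\omega$ determines every measurable shape. Remark~\ref{rem:shell} shows that, for diffusion, its leading nonlinear term does not. For isotropic diffusion in 2D we have not removed the factor $\gamma$ in \eqref{eq:phase} for non-symmetric convex shapes. It would also be of interest to treat laws with different asymptotic linear parts, data with $M=0$ only, and geometrically nonlinear elasticity, and to obtain stability estimates.

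\end{document}
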